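# The Minimax Regret of Hierarchical Contextual Bandits with an Impression Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender with a budget of $B$ impressions faces $J$ classes of users, each of which is a $d$-dimensional linear contextual bandit. In the hierarchical design of Yang, Li, Qin and Ye, an upper level divides the budget among the classes and a lower level personalizes within each class. Learning all $Jd$ parameters gives regret of order $\sqrt{JdB}$. We show that the hierarchy can do polynomially better, and we determine by how much. Take sub-Gaussian contexts, a fixed number of arms, and equally likely classes of which the budget can fill $s$. Up to logarithmic factors, the minimax regret is
$$
\min\Big\{B,\ \ J^{1/3}d^{1/6}B^{2/3},\ \ J^{3/7}d^{2/7}B^{4/7},\ \ \sqrt{JdB}\Big\}+\min\big\{B,\sqrt{sdB}\big\}
$$
for every budget and horizon. In particular, a budget of order $J\sqrt d+sd$ is necessary and, up to logarithms, sufficient for near-optimal reward. This can be far smaller than the number of parameters.

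## 1 Introduction

A contextual bandit learns which item to show a user from the rewards of earlier recommendations. When impressions are limited, it must also decide which users to serve. Exploration then draws on the same budget as exploitation.

Yang, Li, Qin and Ye [1] proposed a two-level method for this problem, called HATCH. Historical logs group users into classes. The upper level estimates the value of each class and solves a linear program for the probability of serving it. The lower level runs a linear bandit inside each class. Their analysis gives $O(\sqrt T)$ regret over $T$ rounds. It depends on the gaps between class values and does not track the dimension.

The purpose of the hierarchy is to avoid wasting exploration on classes that will not be served. But the value of a class is the reward of its *best* personalized policy, which is unknown. An upper level that judges a class by its observed rewards must first pay to learn that policy. So it is unclear whether the hierarchy saves anything in the worst case.

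We settle this question. The contributions are as follows.

- **An upper bound.** We give a two-level method that values classes more accurately than it has learned them. Its regret is the expression in the abstract, for arbitrary class probabilities and with no dependence on $T$ beyond $s$.
- **A matching lower bound.** All four terms of the first minimum are necessary. The exponent of $B$ passes through $1$, $2/3$, $4/7$ and $1/2$.
- **The range in which the hierarchy helps.** For small $s$, it beats $\min\{B,\sqrt{JdB}\}$ by a polynomial factor exactly when $\sqrt d\ll B/J\ll d^3$.

The exponent $4/7$ has a simple source. Over $n\ge d$ impressions, a class incurs regret about $\sqrt{dn}$ in any case, so that many exploratory pulls are free. The other pulls must use near-optimal arms, whose features can be very unevenly spread. The best accuracy obtainable from this mixture is $d^{1/8}n^{-3/8}$ for $n\le d^3$. Balancing $J\sqrt{dn}$ against $Bd^{1/8}n^{-3/8}$ gives the rate.

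Section 2 reviews earlier work, Section 3 describes the method, and Section 4 analyzes its regret. Section 5 contains the remaining proofs, and Section 6 concludes.

## 2 Related Work & Preliminaries

### 2.1 Multi-armed bandits

Our upper level is a bandit whose arms are themselves learning algorithms. General methods for combining learners [2] rely on the rewards that the learners earn. We instead estimate what each learner could eventually earn. A conflict between regret and estimation accuracy is already known for ordinary arms [3].

### 2.2 Contextual bandits

Our lower level uses staged elimination, following Auer [4].

Kong, Valiant and Brunskill [5] discovered that, with Gaussian contexts, the optimal value of a linear contextual bandit can be estimated from about $\sqrt d$ rewards. Lee, Kong, Pacchiano, Muthukumar and Brunskill [6] extended this to sub-Gaussian contexts, with a cost exponential in the inverse accuracy. These are the closest results to ours, and we owe to them the idea that valuing is easier than learning. Both explore uniformly, at constant regret per sample. We need estimates of arbitrary accuracy from data gathered with *small* regret.

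Our estimator is a sum of U-statistics like those in [6]. It combines them with Poisson randomization [7] and with the smoothing approach to nonsmooth functionals of [8]. Our lower bound uses moment matching [8, 9].

### 2.3 Bandit problems with resource constraints

Wu, Srikant, Liu and Jiang [10] introduced the class-level linear program, for classes without individual features. Agrawal and Devanur [11] treat linear contextual bandits with knapsacks, and [12, 13, 14] give reductions to regression.

The works [11–14] allow general costs and compete with policies that select individual users, which is a stronger benchmark than that of [1, 10]. Applied to $J$ separate linear models, their bounds are of order at least $\sqrt{JdT}$. They give no guarantee when $B<Jd$.

## 3 Method

In each round $t\le T$, a user of class $j_t$ arrives independently, with known probabilities $\phi_1,\dots,\phi_J>0$. The agent decides whether to serve the user. As in [1], **this decision may depend on the class and the past, but not on the user's individual features**. Serving uses one of $B$ impressions, where $1\le B\le T$. Skipping gives no reward or feedback.

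A served user of class $j$ presents a menu $x=(x_1,\dots,x_K)\in(\mathbb R^d)^K$, drawn independently from a distribution $D_j$. Here $K\ge2$. The agent picks an arm $a$ and receives a reward $y$. The law of $y$ depends only on $(j,x,a)$, and has mean $\langle x_a,\theta_j\rangle$ and variance at most 1.

The vectors $\theta_j$ are unknown. We treat each $D_j$ as known from historical logs. Section 5.5 shows that a log of polynomial size, without rewards, is enough.

**Assumption 1.** Let $\Sigma_j=\frac1K\sum_a\mathbb E\,x_ax_a^\top$. Then $\theta_j^\top\Sigma_j\theta_j\le1$. For a known $\kappa\ge1$, every arm satisfies $\mathbb E\exp(\langle x_a,v\rangle^2/\kappa^2)\le2$ whenever $v^\top\Sigma_jv\le1$.

The model of [1], with one parameter vector per arm, is a special case in dimension $Kd$. For the upper bound, we change coordinates on the range of $\Sigma_j$ so that $\Sigma_j=I$. Then $\mathbb E\max_a\langle x_a,\theta_j\rangle^2\le K$.

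The value of class $j$ is $u_j=\mathbb E\max_a\langle x_a,\theta_j\rangle$, so $|u_j|\le\sqrt K$. With $\rho=B/T$, define
$$
V(\rho)=\max\Big\{\sum_j\phi_jp_ju_j:\ p\in[0,1]^J,\ \sum_j\phi_jp_j\le\rho\Big\}.\tag{1}
$$
The regret $R(T,B)$ is $TV(\rho)$ minus the expected total reward. The number of classes that the budget can fill is
$$
s=1+\max\Big\{|H|:\ H\subseteq[J],\ \sum_{j\in H}\phi_j<\rho\Big\}.
$$
For equally likely classes, $s=\lceil\rho J\rceil$.

We write $c,C$ for positive absolute constants. The symbol $\lesssim$ hides a factor $C(K\kappa\log(2BJd))^C$. Two functions will describe the regret and the accuracy of $n$ impressions in one class:
$$
L(n)=\min\{n,\sqrt{dn}\},\qquad
e(n)=\begin{cases}d^{1/4}n^{-1/2},&n\le d,\\ d^{1/8}n^{-3/8},&d\le n\le d^3,\\ d^{1/2}n^{-1/2},&n\ge d^3.\end{cases}
$$
Note that $n^{-1/2}\le e(n)\le\sqrt{d/n}$.

### 3.1 Global resource allocation

#### 3.1.1 Allocation with frozen indices

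Each class has an index $\bar u_j$, initially $\sqrt K$. Rank the classes by decreasing index, breaking ties by label. Let $\Phi_j$ be the total probability of the classes ranked ahead of $j$. Serve class $j$ with probability
$$
p_j=\mathbf 1\{\bar u_j>0\}\,\min\{1,(\rho-\Phi_j)_+/\phi_j\}.\tag{2}
$$
This solves (1) with $\bar u$ in place of $u$, and at most $s$ of the $p_j$ are positive.

Indices only decrease. After a prescribed number of impressions, the index of a class is *frozen*, although its lower-level learner continues. Freezing will ensure that at most $s$ classes receive further impressions.

#### 3.1.2 Estimating the value of a user class

Let $P$ be a law of pairs $(x,A)$, where $A\subseteq[K]$ is a nonempty set of candidate arms. Given a matrix $S\succeq\gamma I$ and numbers $\gamma,q,n>0$, set
$$
w=\max_{a\in A}\|x_a\|_{S^{-1}},\quad W^2=\mathbb E_Pw^2,\quad
\tau^2=\frac{K^2q}{n}\min\Big\{W^2,\frac{\kappa W}{\sqrt\gamma}\Big\},\quad h=\tau\Big(1+\frac wW\Big).
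$$
If $W=0$, the estimate is zero. Otherwise we smooth the maximum at width $h$, which is larger for poorly explored menus.

Let $k=\lceil\log_2K\rceil+1$. Let $\zeta_1,\dots,\zeta_K$ be independent, with $\zeta_a/(2k)$ having density proportional to $(\sin t/t)^{2k}$. Define
$$
g_A(t)=\mathbb E\max_{a\in A}(t_a+\zeta_a),\qquad
F(v)=\mathbb E_P\Big[h\,g_A\big((\langle x_a,v\rangle/h)_{a\in A}\big)\Big].
$$
Given vectors $\xi_1,\xi_2,\dots$, draw an independent $N\sim\mathrm{Poisson}(n)$ and output
$$
\hat u=\Big[\prod_{i=1}^N\Big(1+\frac1n\partial_{\xi_i}\Big)F\Big](0),\tag{3}
$$
where $\partial_\xi$ is the derivative along $\xi$.

**Lemma 1.** Suppose $\mathbb E_P\exp(\langle x_a,v\rangle^2/\kappa^2)\le2$ for all arms $a$ and unit vectors $v$. Suppose the $\xi_i$ are i.i.d. with mean $\theta$ and $\mathbb E\xi\xi^\top\preceq qS^{-1}$. Then
$$
\mathbb E\Big(\hat u-\mathbb E_P\max_{a\in A}\langle x_a,\theta\rangle\Big)^2\le C\tau^2\log^2K.
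$$

### 3.2 Personalized recommendation level

Each class runs its own learner in stages $l=0,1,\dots$. The learner keeps a candidate set $A(x)$ for every menu, initially $[K]$. Let $M$ be the least odd integer above $8\log(2JKB^4)$.

In stage $l$, put $n=2^l$, $\gamma=\min\{1,\sqrt{d/n}\}$ and $q=C\kappa^2\log(2K\kappa/\gamma)$. The sampling rule and its design matrix are
$$
\pi(a\mid x)=(1-\gamma)\frac{\mathbf 1\{a\in A(x)\}}{|A(x)|}+\frac\gamma K,\qquad S=\mathbb E\sum_a\pi(a\mid x)\,x_ax_a^\top .
$$
The stage consists of $M$ groups of $8n$ impressions. Each impression yields $\xi=yS^{-1}x_a$, where $a$ is the chosen arm. At the end of the stage, the learner does two things.

1. **Valuation.** Apply (3) to each group, with $P$ the law of $(x,A(x))$. Return 0 for a group if $N>8n$. Let $\hat u_l$ be the median of the results, and put $\delta_l=C\tau\log K+2\sqrt K/B$.
2. **Elimination.** Let $\hat f(x,a)$ be the median over groups of the group average of $\langle x_a,\xi\rangle$. Put $b(x)=w(x)\sqrt{q/n}$. Remove $a$ from $A(x)$ if $\hat f(x,a)<\max_{a'\in A(x)}\hat f(x,a')-2b(x)$.

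The *gap* of arm $a$ is $\max_{a'}\langle x_{a'},\theta_j\rangle-\langle x_a,\theta_j\rangle$. Let $\Delta_l$ be its mean under the rule of stage $l$. For the analysis, imagine each learner running for $B$ impressions on its own stream. The upper level only decides when to advance it.

**Lemma 2.** There is an event $\mathcal G$ of probability at least $1-1/B$ on which every class satisfies
$$
|\hat u_l-u_j|\le\delta_l\lesssim e(2^l),\qquad \Delta_l\lesssim\min\{1,\sqrt{d/2^l}\}.
$$
The first bound holds for all completed stages, and the second for all stages begun.

**Algorithm 1.** The input is a freezing level $n_0=2^{l_0}$. In each round, while budget remains:

1. Observe the class $j$ and serve the user with probability (2).
2. If the user is served, advance the learner of class $j$ by one impression.
3. If this completes a stage $l\le l_0$, set $\bar u_j\leftarrow\min\{\bar u_j,\hat u_l+\delta_l\}$.

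## 4 Regret Analysis

Let $\beta=B/J$ be the budget per class, and define
$$
\psi(\beta)=\min\big\{1,\ (\sqrt d/\beta)^{1/3},\ (d^{2/3}/\beta)^{3/7},\ (d/\beta)^{1/2}\big\}.
$$
The table lists the four regimes and defines $n_*$.

| Range of $\beta$ | $B\psi(\beta)$ | $n_*$ |
|---|---|---|
| $\beta\le\sqrt d$ | $B$ | $\sqrt d$ |
| $\sqrt d\le\beta\le d^{5/4}$ | $J^{1/3}d^{1/6}B^{2/3}$ | $d^{1/6}\beta^{2/3}$ |
| $d^{5/4}\le\beta\le d^3$ | $J^{3/7}d^{2/7}B^{4/7}$ | $d^{-3/7}\beta^{8/7}$ |
| $\beta\ge d^3$ | $\sqrt{JdB}$ | $\beta$ |

Substitution gives
$$
e(n_*)=\psi(\beta),\qquad JL(n_*)\ge B\psi(\beta),\quad\text{with equality when }\beta\ge\sqrt d.\tag{4}
$$

**Theorem 1 (upper bound).** Let $n_0$ be the power of two in $[n_*,2n_*)$. Under Assumption 1, Algorithm 1 satisfies
$$
R(T,B)\lesssim B\psi(B/J)+\min\{B,\sqrt{sdB}\}.
$$

**Theorem 2 (lower bound).** There are absolute constants $c,d_0>0$ with the following property. Let $K\ge2$, $\kappa\ge5$, $d\ge d_0$ and $\phi_j=1/J$. For all $J$ and $B\le T$, every policy has an instance satisfying Assumption 1 on which
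$$
R(T,B)\ge c\Big(\frac{B\psi(B/J)}{\log^{3/2}d}+\min\{B,\sqrt{sdB}\}\Big).
$$
This holds even if the policy knows the distributions $D_j$.

The hard instances also belong to the per-arm model of [1]. For fixed $K$, that model therefore has the same minimax rate.

We prove Theorem 1 in three steps. The other proofs are in Section 5.

*Step 1: Partition of the regret.* Let $N_j$ be the number of impressions given to class $j$, and let $\ell_j$ be the sum of the gaps of the arms played there. A menu is independent of the decision to serve, so
$$
R(T,B)=\underbrace{TV(\rho)-\sum_ju_j\mathbb EN_j}_{R^{(1)}}+\underbrace{\sum_j\mathbb E\ell_j}_{R^{(2)}}.\tag{5}
$$
Both terms are nonnegative for every policy, since $p_j=\mathbb EN_j/(T\phi_j)$ is feasible in (1).

*Step 2: Bound on $R^{(1)}$.* Let $\sigma$ be the round in which the budget runs out, or $T$ if it never does. The conditional probability of serving in any round is at most $\rho$. Hence, if $\sigma<T$, the quantity $\rho(T-\sigma)=B-\rho\sigma$ is at most the sum of the conditionally centered serving indicators. That martingale has variance at most $B$. Since $V(\rho)\le\rho\sqrt K$, we get
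$$
V(\rho)\,\mathbb E(T-\sigma)\le\sqrt{KB}.
$$

On $\mathcal G$ every index is at least the true value. As (2) maximizes the indexed objective, each round $t\le\sigma$ satisfies
$$
V(\rho)-\sum_j\phi_jp_ju_j\le\sum_j\phi_jp_j(\bar u_j-u_j)_++2\rho\sqrt K\,\mathbf 1_{\mathcal G^c}.
$$
Summing and taking expectations gives
$$
R^{(1)}\le\sqrt{KB}+2\sqrt K+\mathbb E\sum_{t\text{ served}}(\bar u_{j_t}-u_{j_t})_+.
$$
Each summand is at most $2\sqrt K$, so $\mathcal G^c$ contributes at most $2\sqrt K$. On $\mathcal G$, a summand from stage $l\ge1$ is also at most $2\delta_{\min\{l-1,l_0\}}$. The stages $l\le l_0$ of one class therefore contribute
$$
\lesssim\sum_{l\le l_0}2^l\min\{1,\sqrt{d/2^l}\}\le CL(n_0).
$$
All later impressions together contribute $\lesssim Be(n_0)$. Thus $R^{(1)}\lesssim\sqrt B+JL(n_0)+Be(n_0)$.

*Step 3: Bound on $R^{(2)}$.* In expectation we may replace each gap by the mean gap of its stage. Again $\mathcal G^c$ contributes at most $2\sqrt K$. The $i$-th impression of a class lies in a stage with $16M2^l\ge i$. So on $\mathcal G$, class $j$ contributes $\lesssim L(N_j)$.

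Suppose class $j$ is served after its index freezes. From then on its index is constant and all other indices can only decrease. Hence $\Phi_j$ never increases, and $p_j$ stays positive. Every such class lies in the support of the final allocation, so there are at most $s$ of them. All other classes have $N_j\le16Mn_0$. By Cauchy–Schwarz,
$$
R^{(2)}\lesssim JL(n_0)+\sqrt{sdB}.
$$

Combining the steps gives $R\lesssim JL(n_0)+Be(n_0)+\sqrt{sdB}$. The theorem follows from (4) and the trivial bound $R\le2\sqrt KB$. ∎

## 5 Appendix

### 5.1 Proof of Lemma 1

*Bias.* The integral of $(\sin t/t)^{2k}$ is at least $c/\sqrt k$. Hence $\mathbb P(|\zeta_a|>2kt)\le Ct^{1-2k}$. Integrating a union bound over $t\ge2$ gives $\mathbb E\max_a|\zeta_a|\le C\log K$. Since $\mathbb Eh^2\le4\tau^2$,
$$
\Big|F(\theta)-\mathbb E_P\max_{a\in A}\langle x_a,\theta\rangle\Big|\le C\tau\log K.
$$

*Derivatives.* The density $f$ of $\zeta_a$ has Fourier transform supported in $[-1,1]$. Bernstein's inequality gives $\|f^{(i)}\|_{L^1}\le1$ for all $i$. The function $g_A$ is the convolution of a maximum with a product of these densities. Put one derivative on the maximum and the rest on the densities. This yields
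$$
|\partial^\alpha g_A|\le1\quad\text{for every multi-index }\alpha\ne0.\tag{6}
$$
For $a\in A$ we have $\|x_a\|/h\le\|S\|^{1/2}W/\tau$. We may therefore differentiate $F$ under the expectation, and its derivatives grow at most exponentially in their order, uniformly on $\mathbb R^d$.

*Moments.* For large enough $\Omega$, both $F$ and $(F\otimes F)(v,v')=F(v)F(v')$ lie in Banach spaces of entire functions with norm $\sup_\alpha\Omega^{-|\alpha|}|\partial^\alpha(\cdot)(0)|$. On these spaces, partial derivatives are bounded commuting operators, and $e^{\partial_\theta}$ is translation by $\theta$. Since $\mathbb E\|\xi\|^2<\infty$, the following expectations converge absolutely.

For a bounded operator $X$, we have $\mathbb E(1+X/n)^N=e^X$. Averaging (3) over the $\xi_i$ and then over $N$ gives
$$
\mathbb E\hat u=(e^{\partial_\theta}F)(0)=F(\theta).
$$
Write $Q=\mathbb E\xi\xi^\top$, and use primes for derivatives in $v'$. Then
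$$
\mathbb E\Big(1+\frac{\partial_\xi}n\Big)\Big(1+\frac{\partial'_\xi}n\Big)=1+\frac1n\Big(\partial_\theta+\partial'_\theta+\frac1n\nabla^\top Q\nabla'\Big).
$$
The same calculation now gives
$$
\mathbb E\hat u^2=\big[\exp(\nabla^\top Q\nabla'/n)(F\otimes F)\big](\theta,\theta).
$$
Expand the exponential. Its constant term is $F(\theta)^2$. Bound the other terms by the chain rule and (6). With $(x,A)$ and $(x',A')$ independent draws from $P$, we obtain
$$
\operatorname{Var}\hat u\le\mathbb E\big[hh'(e^Z-1)\big],\qquad Z=\frac1n\sum_{a\in A,\ a'\in A'}\frac{|x_a^\top Qx'_{a'}|}{hh'}.
$$

*The exponent is sub-Gaussian.* We bound each fraction in the sum in two ways.

- Since $\|S^{1/2}QS^{1/2}\|\le q$, it is at most $qww'/(hh')\le qW^2/\tau^2$.
- Since $h\ge\tau$, it is at most $|\langle x_a,v\rangle|$ with $v=Qx'_{a'}/(\tau h')$. This vector is independent of $x$, and $\|v\|\le qW/(\tau^2\sqrt\gamma)$ when $a'\in A'$.

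So each of the at most $K^2$ terms has sub-Gaussian norm at most
$$
\frac{Cq}{\tau^2}\min\Big\{W^2,\frac{\kappa W}{\sqrt\gamma}\Big\}=\frac{Cn}{K^2}.
$$
By the triangle inequality, $Z$ has sub-Gaussian norm at most $C$. Cauchy–Schwarz gives $\operatorname{Var}\hat u\le\mathbb Eh^2\,(\mathbb Ee^{2Z})^{1/2}\le C\tau^2$. ∎

### 5.2 Proof of Lemma 2

Fix a class and a stage, and condition on the earlier stages. Every stage begun has $2^l\le B$, so $q\lesssim1$.

Since $\pi(a\mid x)\ge\gamma/K$, we have $S\succeq\gamma I$. Since $\pi(a\mid x)\ge1/K$ on $A(x)$, we have $W^2\le K\operatorname{tr}(S^{-1}S)\le Kd$. Therefore
$$
\tau^2\lesssim\min\{d,\sqrt{d/\gamma}\}/n=e(n)^2,
$$
and $\delta_l\lesssim e(n)$.

Clearly $\mathbb E\xi=\theta$. For a unit vector $v$, split according to whether $|\langle x_a,\theta\rangle|\le t$. Hölder's inequality gives
$$
\mathbb E\big[y^2\langle x_a,v\rangle^2\big]\le(1+t^2)\,v^\top Sv+CK\kappa^4e^{-t^2/(2\kappa^2)}.
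$$
Choose $t$ so that the last term equals $\gamma$, which is at most $v^\top Sv$. This shows $\mathbb E\xi\xi^\top\preceq qS^{-1}$.

Put $u_A=\mathbb E\max_{a\in A(x)}\langle x_a,\theta\rangle$. By Lemma 1 and $\mathbb P(N>8n)\le1/8$, each group estimates $u_A$ within $C\tau\log K$ with probability at least $3/4$. For fixed $x$ and $a\in A(x)$, Chebyshev's inequality puts each group average within $b(x)$ of $\langle x_a,\theta\rangle$ with probability at least $3/4$. By Hoeffding's inequality, each median fails with probability at most $e^{-M/8}\le1/(2JKB^4)$.

Call a menu *bad* if one of its arm estimates fails in some stage. There are at most $B$ stages. By Fubini's theorem and Markov's inequality, the bad menus have $D_j$-measure above $B^{-2}$ with probability at most $KB^3e^{-M/8}$. Let $\mathcal G$ be the event that this happens in no class and that no value estimate fails. A union bound gives $\mathbb P(\mathcal G^c)\le1/B$.

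At a menu that is not bad, an optimal arm is never removed, and every arm surviving a stage has gap at most $4b(x)$. On $\mathcal G$, Cauchy–Schwarz shows that bad menus contribute at most $2\sqrt K/B$ to any mean gap. Hence $0\le u_j-u_A\le2\sqrt K/B$, which proves the first claim.

For $l\ge1$, using the width $b$ of stage $l-1$,
$$
\Delta_l\le2\sqrt K\gamma+4\,\mathbb Eb(x)+2\sqrt K/B\lesssim\sqrt{d/2^l}.
$$
Also $\Delta_l\le2\sqrt K$ for all $l$. This proves the second claim. ∎

### 5.3 Hard instances for one class

All hard instances have $x_1=0$ and $x_2=\dots=x_K=z$. The noise is Gaussian, with variance 1 unless stated otherwise.

The laws of $z$ below are Gaussian mixtures with $I/3\preceq\mathbb Ezz^\top\preceq I$, so $I/6\preceq\Sigma\preceq I$. In each component, $\langle z,v\rangle^2\le\|v\|^2(1+G^2)$ for a standard normal $G$. Since $\mathbb Ee^{(1+G^2)/4}<2$, Assumption 1 holds with $\kappa=5$ whenever $\|\theta\|\le1$.

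The last $d''\ge d/3$ coordinates of $z$ and $\theta$ are written $z''$ and $\theta''$. With probability at least $1/3$ the user is a *nuisance user*, for whom $z''$ is standard Gaussian and the other coordinates vanish. All other users have $z''=0$. The vector $\theta''$ is uniform on $\{\pm r/\sqrt{d''}\}^{d''}$ and independent of the other parameters. Nuisance users add a known amount to the value, but cause regret until $\theta''$ is learned.

A *probe* is a randomized procedure that serves users of one class up to a stopping time $N$. Write $\ell$ for its total gap. When needed, we continue a probe beyond $N$ by playing arm 1. Put
$$
\omega_i=\mathbb E\big[z_i''\,\mathbf 1\{a_i\ne1\}\mid\text{history before user }i\big],
$$
so that $\|\omega_i\|\le1$. Below, $c_1$ is a small absolute constant and $d_0$ is large.

**Lemma 3.** Every probe satisfies:

(a) $\mathbb E|\langle\theta'',\omega_i\rangle|\le r\sqrt{3(ir^2+2)/d}$.

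(b) If $n\ge\sqrt d$ and $r=c_1\min\{1,\sqrt{d/n}\}$, then $\mathbb P(N\ge n,\ \ell<c_1L(n)/16)\le0.01$.

**Proof.** (a) We use an information inequality in the manner of [15]. Compare the joint law of $\theta''$ and the history with the law in which the rewards are generated using $\theta''=0$. By the chain rule, the KL divergence is at most $ir^2/2$. Under the second law, $\omega_i$ is independent of $\theta''$, so
$$
\mathbb Ee^{t|\langle\theta'',\omega_i\rangle|}\le2e^{t^2r^2/(2d'')}.
$$
The Donsker–Varadhan inequality bounds the desired expectation by $(ir^2/2+\log2)/t+tr^2/(2d'')$. Optimizing over $t>0$ gives (a).

(b) The gaps of the nuisance users among the first $n$ users sum to
$$
\ell''=\sum_{i\le n}\langle\theta'',z_i''\rangle_+-\sum_{i\le n}\langle\theta'',z_i''\rangle\mathbf 1\{a_i\ne1\}.
$$
The first sum has mean at least $rn/8$ and variance at most $r^2n$. The second differs from $\sum_i\langle\theta'',\omega_i\rangle$ by a martingale with variance at most $r^2n$. By (a),
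$$
\mathbb E(rn/8-\ell'')_+\le2r\sqrt n+rn\sqrt{3c_1^2+6/d}\le rn/1600.
$$
Apply Markov's inequality and $rn=c_1L(n)$. ∎

**Lemma 4.** For every integer $n\ge\sqrt d$, there are a menu distribution, priors $\Pi_0,\Pi_1$ on reward models satisfying Assumption 1, and numbers $\lambda\ge0$ and $\varepsilon\ge c\,e(n)/\log^{3/2}d$ such that:

(i) The value is at most $\lambda$ under $\Pi_0$ and at least $\lambda+\varepsilon$ under $\Pi_1$.

(ii) Every probe satisfies $\mathbb P_1(N>n)\le\mathbb P_0\big(\ell\ge c_1L(n)/16\big)+0.08$.

**Proof.** Choose $r$ as in Lemma 3(b). Let $m_0$ be a large absolute constant, fixed before $d_0$.

#### Case 1: $n<m_0^2d$

This case uses the variance-matching argument from regression testing [16]. Let $d'=\lfloor d/2\rfloor$ and $d''=d-d'$. Half of the users are nuisance users. The others have $z=(z',0)$ with $z'\sim N(0,I_{d'})$, and noise variance $1-\|\theta'\|^2$.

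Under $\Pi_0$, let $\theta'=0$. Under $\Pi_1$, let $\theta'$ be uniform on $\{\pm\alpha/\sqrt{d'}\}^{d'}$, where $\alpha^2=c_2\sqrt d/n$. The value is $(\|\theta'\|+r)/(2\sqrt{2\pi})$, which gives (i).

The first $n$ steps of a probe can be simulated from $n$ independent pairs $(z',y)$. Such a pair is Gaussian, with identity marginal covariances and cross-covariance $\theta'$. The likelihood ratios for two parameters $\theta',\tilde\theta'$ against zero have inner product $(1-t)^{-1}$, where $t=\langle\theta',\tilde\theta'\rangle$. Thus, for independent draws from $\Pi_1$,
$$
1+\chi^2=\mathbb E(1-t)^{-n}\le\mathbb Ee^{2n|t|}.
$$
Here $t$ is sub-Gaussian with variance proxy $\alpha^4/d'$, and $n\alpha^2/\sqrt{d'}\le2c_2$. For small $c_2$, the total variation distance is at most $0.01$. Lemma 3(b) now gives (ii).

#### Case 2: $n\ge m_0^2d$

Set
$$
m=\min\big\{\lfloor\sqrt{n/d}\rfloor,\lfloor d/2\rfloor\big\},\qquad d'=\Big\lfloor\frac d{2m}\Big\rfloor,\qquad n'=\Big\lceil\frac nm\Big\rceil,
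$$
$$
\Lambda=32n'(1+\log m),\qquad\alpha^2=\frac{\sqrt{d'}}{2\Lambda}.
$$
Then $m\ge m_0$ and $n'\ge\max\{dm,\sqrt{dn}\}$. Also
$$
\alpha^2\ge\frac{c\sqrt{dm}}{n\log m}\ge\frac{c\,e(n)^2}{\log d}.
$$

Write $z=(z_0,z',z'')$, where $z_0$ is a scalar and $z'$ consists of $m$ blocks of dimension $d'$. Each user draws $g\sim N(0,I_{md'})$ and has one of three equally likely types:

- a *costly user* has $z=(1,g,0)$;
- a *block user* has $z=(0,z',0)$, where $z'$ is the restriction of $g$ to a uniformly random block;
- a *nuisance user* is as above.

Take $\theta=(-\frac12,\theta',\theta'')$. A *costly pull* is the choice of an arm other than 1 for a costly user. It is informative about all blocks, but has a constant gap.

*The priors.* We use the following form of [9, Lemma 1], combined with Bernstein's theorem on polynomial approximation of $|t|$ and the substitution $v=t^2$. For each $k\ge1$, there are probability measures $\nu_0,\nu_1$ on $[0,1]$ with equal moments up to order $k$ and
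$$
\int\sqrt v\,d\nu_1-\int\sqrt v\,d\nu_0\ge c/k.
$$
Take $k=\lceil\log_2(100m)\rceil$. Define preliminary priors $\bar\Pi_0,\bar\Pi_1$ by drawing the blocks independently as
$$
\theta'_i\sim N\big(0,\ v_i\alpha^2I_{d'}/d'\big),\qquad v_i\sim\nu_0\text{ or }\nu_1\text{ respectively}.
$$
The means of $X=\frac1m\sum_i\|\theta'_i\|$ under the two priors differ by at least $c\alpha/k$. Its variance is at most $\alpha^2/m$.

For large $m_0$, Chebyshev's and Markov's inequalities show that each prior gives probability at least $0.99$ to the following event: $X$ is within a quarter of this difference of its own mean, and $\|\theta'\|^2\le200m\alpha^2$. Conditioning on these events defines $\Pi_0$ and $\Pi_1$. Since $md\le n'$, both satisfy $\|\theta'\|^2\le4/\sqrt{n'}$, and hence $\|\theta\|\le1$.

The value is
$$
u=\frac13\Big[\mathbb E\big(\|\theta'\|G-\tfrac12\big)_++\frac{X+r}{\sqrt{2\pi}}\Big].
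$$
The first term in the bracket is at most $\sqrt{200m}\,\alpha\,e^{-\sqrt{n'}/32}$. As $n'\ge dm$, this is an arbitrarily small fraction of $\alpha/k$ for large $d_0$. So (i) holds with $\varepsilon\ge c\alpha/k$.

*A Gaussian experiment.* Suppose we observe $Y\sim N(\theta',I/\Lambda)$. Given $v_i$, block $i$ of $\sqrt\Lambda Y$ has law $N\big(0,(1+v_i/(2\sqrt{d'}))I\big)$. The likelihood ratios for $v$ and $\tilde v$ against $N(0,I)$ have inner product
$$
\Big(1-\frac{v\tilde v}{4d'}\Big)^{-d'/2}=\sum_{i\ge0}a_i(v\tilde v)^i,\qquad0\le a_i\le4^{-i}.
$$
The first $k$ moments agree, so the two mixture likelihood ratios for one block have squared $L^2$ distance at most $4^{-k}$. The laws of $Y$ under $\bar\Pi_0$ and $\bar\Pi_1$ are therefore within total variation $m2^{-k}\le0.01$.

*Reducing a probe to this experiment.* With probability at least $0.99$, the first $n$ users have two properties.

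- Each block has at most $n'$ block users. By Chernoff's bound, this fails with probability at most $m(\exp(1)/3)^{n'}$.
- Every set of at most $n'$ users has $\sum gg^\top\preceq(\Lambda/2)I$. Indeed, an $n'\times md'$ Gaussian matrix has norm above $2\sqrt{n'}+t$ with probability at most $e^{-t^2/2}$. Take $t^2=4n'(1+\log m)$ and use $\log\binom n{n'}\le n'(1+\log m)$.

Let $\Gamma=\sum z'z'^\top$, summed over pulls of arms other than 1. The block users contribute a block-diagonal matrix. So the two properties imply $\Gamma\preceq\Lambda I$ as long as at most $n$ users have been served and at most $n'$ costly pulls made.

Let $\mathcal E$ be the event that the probe exceeds one of these two limits. Halt the probe just before it does so. Also halt it just before any pull that would violate $\Gamma\preceq\Lambda I$. This second kind of halt occurs first with probability at most $0.01$.

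When the probe stops or is halted, append one observation of $\theta'$, with unit Gaussian noise, along each column of $(\Lambda I-\Gamma)^{1/2}$. The total Gram matrix is now exactly $\Lambda I$. Relative to $\theta'=0$, the extended transcript has likelihood ratio
$$
\exp\big(\Lambda\langle\theta',Y\rangle-\Lambda\|\theta'\|^2/2\big)
$$
for a statistic $Y$ of the transcript. This integrates to one for every $\theta'$, which forces $Y\sim N(0,I/\Lambda)$ at $\theta'=0$, and hence $Y\sim N(\theta',I/\Lambda)$ in general. The statistic $Y$ is sufficient. The transcripts under $\bar\Pi_0$ and $\bar\Pi_1$ are thus within total variation $0.01$.

Adding the second kind of halt and the two conditionings gives
$$
\mathbb P_1(N>n)\le\mathbb P_1(\mathcal E)\le\mathbb P_0(\mathcal E)+0.04.
$$

*The event $\mathcal E$ is expensive.* Under $\Pi_0$, all of the first $n$ users have $\langle g,\theta'\rangle\le1/4$, except with probability $ne^{-\sqrt{n'}/128}\le0.01$. Here we used $n\le n'^2$ and $n'\ge d_0$. Outside this exception, more than $n'$ costly pulls among those users give $\ell\ge n'/4\ge L(n)/4$. If instead $N>n$, Lemma 3(b) applies. Hence
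$$
\mathbb P_0(\mathcal E)\le\mathbb P_0\big(\ell\ge c_1L(n)/16\big)+0.02,
$$
which proves (ii). ∎

### 5.4 Proof of Theorem 2

Fix a policy and let $R^*$ be its worst-case regret. Put $\mu=\min\{B,T/J\}$ and $s_0=\max\{1,\lfloor\rho J\rfloor\}$. Then
$$
B/2\le s_0\mu\le B,\qquad B/s\le\mu\le2B/s.
$$
Let $\bar N_j$ be the smaller of $B$ and the number of arrivals from class $j$. We have $N_j\le\bar N_j$, $\mathbb E\bar N_j\le\mu$ and $\mathbb E\bar N_j^2\le\mu^2+\mu$.

When the class models are drawn independently, the policy acts as a probe on each class. The arrivals and the other classes serve as its internal randomness. It suffices to prove the two terms of the bound separately.

*Step 1: The cost of learning.* Use the menus of Case 1 with $\theta'=0$. Give $s_0$ classes independent nuisance parameters with $r=c_1\min\{1,\sqrt{d/\mu}\}$, and give the other classes $\theta=0$. Then $TV(\rho)\ge s_0\mu r/6$.

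Apply Lemma 3(a) conditionally on the arrivals, and then Cauchy–Schwarz. The expected reward from each nonzero class is at most
$$
r\,\mathbb E\Big[\bar N_j\sqrt{3(\bar N_jr^2+2)/d}\Big]\le r\mu\sqrt{3((\mu+1)r^2+2)/d}\le r\mu/12.
$$
Therefore $R^*\ge Br/24\ge c\min\{B,\sqrt{sdB}\}$.

*Step 2: The cost of valuation.* Let $n=\lceil n_*\rceil$. By (4), $\psi(\beta)\le\sqrt2\,e(n)\le\sqrt{2d/n}$. If $n>\mu/4$ or $s_0>J/2$, then $\psi(\beta)\le\min\{1,\sqrt{8sd/B}\}$, and Step 1 suffices. Assume neither holds.

Take the priors of Lemma 4. For $H\subseteq[J]$, let $\mathbb P_H$ draw the classes in $H$ from $\Pi_1$ and the others from $\Pi_0$, independently. Choose $H'$ uniformly among sets of size $s_0-1$, and choose $j$ uniformly outside $H'$. The probabilities below also average over these choices.

By (5), $\mathbb E_{H'}\ell_j\le2R^*/J$. Suppose $R^*\le c_1JL(n)/800$. Then Markov's inequality gives $\mathbb P_{H'}(\ell_j\ge c_1L(n)/16)\le0.04$. Put $H=H'\cup\{j\}$. Lemma 4(ii) yields $\mathbb P_H(N_j>n)\le0.12$, so
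$$
\mathbb E_HN_j\le n+\sqrt{0.12\,(\mu^2+\mu)}\le3\mu/4.
$$

Now fix an instance drawn from $\mathbb P_H$, and consider the feasible allocation $(\mathbb EN_i)_i$. Raise each coordinate in $H$ to $\mu$. Since $s_0\mu\le B$, feasibility can be restored by removing at most the same total amount from the other coordinates. By Lemma 4(i) and $\lambda\ge0$, each added unit gains at least $\varepsilon$. Hence
$$
R^{(1)}\ge\varepsilon\sum_{i\in H}(\mu-\mathbb EN_i).
$$
Given $H$, the class $j$ is uniform in $H$. Averaging gives $R^*\ge\varepsilon s_0\mu/4\ge\varepsilon B/8$.

In all cases $R^*\ge c\min\{JL(n),\varepsilon B\}$. By (4), this is at least $cB\psi(\beta)/\log^{3/2}d$. ∎

### 5.5 A finite log suffices

**Proposition 1.** Theorem 1 remains true if each $D_j$ is unknown but $(2BJdK\kappa)^C$ independent menus from it are available.

**Proof.** Let $\eta=(2BJdK\kappa)^{-C_1}$ for a large constant $C_1$. Split each log into one batch for whitening and one batch per stage, each of size $N_0$.

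In the true whitened coordinates, the sample version of $\Sigma_j$ has expected Frobenius error at most $C\kappa^2d/\sqrt{N_0}$. For polynomial $N_0$, whitening with it gives $I/2\preceq\Sigma_j\preceq2I$ with probability $1-\eta$. This changes $\kappa$ and our other bounds only by constant factors.

In a stage, let $\hat P$ be the empirical law of $(x,A(x))$ on its batch. Compare laws through their design matrices $S$ and through their values of $\mathbb E\max_{a\in A}\langle x_a,v\rangle$, uniformly over $\|v\|\le1$. The expected errors of $\hat P$ are at most $CK\kappa^2d/\sqrt{N_0}$ and $C\sqrt{Kd/N_0}$. The first is a variance bound. The second follows from symmetrization and the vector contraction inequality [17], because a maximum is 1-Lipschitz. For polynomial $N_0$, both errors are at most $\eta$ with probability $1-\eta$.

Choose any law $\tilde P$ that obeys the sub-Gaussian bound and is within $\eta$ of $\hat P$ in both senses. The true law is one such choice. Run the stage with $\tilde P$ and its design matrix $\tilde S$.

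Then $S/2\preceq\tilde S\preceq2S$. The vector $y\tilde S^{-1}x_a$ has second moment at most $2q\tilde S^{-1}$ and mean $\tilde\theta=\tilde S^{-1}S\theta$, where $\|\tilde\theta-\theta\|\le C\eta/\gamma$. Lemma 1 applies to $(\tilde P,\tilde S,\tilde\theta)$, and its target is within $C\sqrt K\eta/\gamma\le1/B$ of $u_A$.

The extra bias of an arm estimate is at most $Cw(x)\sqrt K\eta/\gamma\le b(x)$, and $w^2$ has mean at most $2Kd$ under the true law. So Lemma 2 holds after enlarging $b$ and $\delta_l$ by constant factors. The additional failure probability is at most $CJB\eta\le1/B$. ∎

## 6 Conclusions

We determined the minimax regret of class-level budget allocation with linear personalization, up to logarithmic factors, for every budget and horizon. The hierarchy lowers the budget needed for near-optimal reward from the parameter count $Jd$ to $J\sqrt d+sd$. Its worst-case advantage persists through a $B^{2/3}$ regime and a $B^{4/7}$ regime, and ends at $d^3$ impressions per class.

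The result is statistical, and we do not claim that (3) can be evaluated in polynomial time. The upper bound is polynomial in $K$ and $\kappa$, and we have not determined the best dependence on either. Efficient computation and the many-arm rate remain open.
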